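\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Min}{m_\mathrm{in}}
\newcommand{\Mout}{m_\mathrm{out}}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\aRS}{\alpha_\mathrm{RS}}
\newcommand{\pmax}{p_{\max}}

\begin{document}

\title{On the exact capacity of a quantum perceptron with size-dependent biases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The storage capacity of a continuous variable quantum perceptron with biased binary patterns and targets was computed with the replica method by Benatti, Gramegna, Mancini and Nwemadji. Here, we determine it rigorously, letting both biases and the quantum noise depend on the number $N$ of inputs. The patterns may have as few as $(1+\delta)\log N$ minority components on average, and the constant $1$ cannot be lowered. Under explicit growth conditions, we prove that the replica formula is asymptotically exact if and only if $\log\frac{2}{1-\Mout}\ll N(1-\Min^2)+\tk\sqrt N$, where $\Min$ and $\Mout$ are the biases and $\tk$ is the stability enlarged by the quantum noise. In the remaining window the capacity is given by a Poisson variational problem, and it is always strictly smaller than the replica value. We also find the exact range of biases in which quantum noise makes the capacity saturate at $1/\tk^2$.
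\end{abstract}

\section{Introduction}

A natural way to compare quantum and classical learning devices is to count how many random associations they can memorize. For the classical perceptron this number has been studied by combinatorial methods \cite{Cover} and by statistical mechanics \cite{G88}. Gardner's prediction for unbiased patterns and non-negative stability was later proved in \cite{ST,Stojnic}.

For the continuous variable quantum perceptron of \cite{BMM}, the replica calculation was done in \cite{BGM} for unbiased data, and in \cite{BGMN} for patterns with bias $\Min$ and targets with bias $\Mout$. The latter work derives a general formula and two limits of it. When $\Mout\to1$ the capacity diverges at a rate that does not depend on $\Min$. When $\Min=\Mout\to1$ it saturates at a value set by the quantum noise. The derivation is not rigorous, and it sends the number $N$ of inputs to infinity first. It therefore does not say how strong the biases may be in a device of given size.

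Rigorous work on biased data is more limited. Stojnic \cite{Stojnic} treated equal and fixed biases after replacing the binary patterns with Gaussian ones, a replacement that is not proved there. Universality theorems such as \cite{MRSS} concern a number of patterns proportional to $N$. Tikhomirov \cite{Tik} studied zero stability for symmetric subgaussian entries and posed the sparse case as a problem. Lyu, Zhou and Zhong \cite{LZZ} studied imbalanced Gaussian mixtures, and their regime of vanishing minority fraction has a growing signal. In associative memories, biases that depend on $N$ have been in use since \cite{Willshaw}.

Here, we determine the capacity for the binary patterns themselves, with all parameters depending on $N$. We give a necessary and sufficient condition for the formula of \cite{BGMN} to be exact. The condition holds for fixed parameters, so that both limits above become theorems. Where it fails, we find the formula that takes over and prove that the replica method overestimates the capacity. For fixed parameters the outcome is the one expected from \cite{Stojnic} and universality. What is new is the treatment of size-dependent biases at every non-negative stability, down to the optimal sparsity.

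The proofs use several known ideas. Approximate solutions come from Gaussian comparison \cite{Gordon,Stojnic} with Lindeberg's method \cite{Chatterjee}, from the covariance rule \cite{TF}, or from non-linear rules of Bayesian type \cite{Knoblauch}. They are corrected on reserved blocks of inputs, an idea of Kim and Roche \cite{KR} also used in \cite{Barnfield}. For rare targets, the upper bound compares the mean rare pattern with an exponential tilt of the other patterns, as in \cite{Owen}, and uses the link between tilting and convex hulls of \cite{DFM}. For fixed targets it splits the weights into large and spread components, as in \cite{RV}.

\section{The quantum perceptron and its storage condition}

The circuit of \cite{BMM} loads each component of a pattern $x\in\{\pm1\}^N$ into a Gaussian wave packet of width $\sigma$. Squeezers implement the weights $w\in\R^N$, and controlled additions collect the weighted sum in one mode. A homodyne measurement of that mode returns a Gaussian variable $s$ with mean $w\cdot x$ and standard deviation $\sigma\|w\|$.

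A target $\xi=\pm1$ is reproduced with stability $\kappa\ge0$ when $\xi s>\kappa\|w\|$. As noted in \cite{BGM}, this has probability larger than $1-\epsilon$ exactly when
\begin{equation}\label{store}
\xi\,w\cdot x>\tk\,\|w\|,\qquad \tk=\kappa+\sigma\,\Phi^{-1}(1-\epsilon),
\end{equation}
where $\Phi$ is the standard normal distribution function. We take $0<\epsilon\le1/2$, so that $\tk\ge0$. The classical perceptron corresponds to $\sigma=0$.

\section{Two expressions for the storage capacity}

\subsection{The Gardner volume and the replica prediction}

Let the signs $x_j^\mu$ and $\xi^\mu$, for $j\le N$ and $\mu\ge1$, be independent, with means $\Min$ and $\Mout$ respectively. The symmetry $w\to-w$ allows us to assume $0\le\Min,\Mout<1$. The first $p$ patterns are \emph{stored} if one vector $w$ satisfies \eqref{store} for all of them. Since the conditions are open, this is the same as having a positive Gardner volume. Let $\pmax$ be the largest such $p$, and set
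\begin{equation}\label{par}
\begin{gathered}
f=\frac{1-\Min}2,\qquad g=\frac{1-\Mout}2,\qquad v=f(1-f),\qquad k=Nv,\qquad L=\log\frac1g,\\
\ell=\frac Lk,\qquad r=\frac{\tk\sqrt N}{k},\qquad \kappa_0=\frac{\tk}{2\sqrt v}=\frac{r\sqrt k}2 .
\end{gathered}
\end{equation}
Write $\Gamma(t)=\E(Z+t)_+^2$, with $Z$ standard normal. The capacity predicted in \cite{BGMN} is then given by
\begin{equation}\label{RS}
\frac1{\aRS}=\min_{s\in\R}\big[(1-g)\,\Gamma(\kappa_0-s)+g\,\Gamma(\kappa_0+s)\big].
\end{equation}
Indeed, the equation for the order parameter $M$ of \cite{BGMN} is the stationarity condition of this convex function, with $s=\Min M/\sqrt{1-\Min^2}$. We show in Appendix~\ref{appII} that
\begin{equation}\label{RSasy}
N\aRS\sim\frac1{v\,g(1-g)\,(r+\sqrt{2\ell})^2}\qquad\text{whenever }\kappa_0+L\to\infty .
\end{equation}

\subsection{A Poisson variational problem}

Let $P_\lambda$ be a Poisson variable of mean $\lambda$, let $X_\lambda=P_\lambda/\lambda$, and let $h(u)=u\log u-u+1$. Define
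\begin{equation}\label{J}
J(\lambda,r)=\inf\big\{\E h(U):\ U\ge0,\ \operatorname{Var}(U-X_\lambda)\le r^2\big\},\qquad
\lambda_c(\ell,r)=\sup\{\lambda:J(\lambda,r)>\ell\},
\end{equation}
where $U$ ranges over the square-integrable functions of $P_\lambda$. By Lemma~\ref{lemJ} below, $0<\lambda_c<\infty$ for all $\ell>0$ and $r\ge0$.

\begin{rem}
The variable $P_\lambda$ counts the patterns with target $-1$ in which a given input equals $-1$. The variable $U$ describes a point in the convex hull of the other patterns, and $\E h(U)$ is the entropic cost of reaching it. The stability, and hence the quantum noise, sets how close that point must come to $X_\lambda$ in order to prevent storage.
\end{rem}

\section{Results}

We let $\Min$, $\Mout$ and $\tk\ge0$ depend on $N$, subject to
\begin{equation}\label{A}
\liminf\Min>0,\qquad\liminf\frac{Nf}{\log N}>1,\qquad L=O(k),\qquad L=o(N),\qquad\tk^2=o(k).
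\end{equation}
The last two conditions ensure that many targets of each sign are present at capacity. All five hold for fixed parameters with $\Min>0$.

\begin{thm}\label{main}
Assume \eqref{A}. The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $L=o(k+\tk\sqrt N)$, then $\pmax/(N\aRS)\to1$.
\item[(ii)] If $\ell\to\ell_0>0$ and $r\to r_0<\infty$, then $fg\,\pmax\to\lambda_c(\ell_0,r_0)$, and
\begin{equation}\label{ratio}
\frac{\pmax}{N\aRS}\to\lambda_c(\ell_0,r_0)\,\big(r_0+\sqrt{2\ell_0}\big)^2<1 .
\end{equation}
\end{enumerate}
In particular, the replica formula is asymptotically exact if and only if $L=o(k+\tk\sqrt N)$.
\end{thm}

The last statement holds because $L/(k+\tk\sqrt N)=\ell/(1+r)$ and $\ell$ is bounded, so that if (i) does not apply then (ii) applies along a subsequence. Parts (i) and (ii) are proved in Appendices~\ref{appT}--\ref{appIII}.

When $\Mout\to1$, part (i) and \eqref{RSasy} give
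\begin{equation}\label{cross}
\frac{\pmax}N\sim\frac{1-\Min^2}{2(1-\Mout)}\left(\tk+\sqrt{\tfrac12(1-\Min^2)\,|\log(1-\Mout)|}\right)^{-2}.
\end{equation}
This contains both limits of \cite{BGMN}. For fixed $\Min$ and $\tk$ it reduces to $1/[(1-\Mout)|\log(1-\Mout)|]$. For $\Min=\Mout=m\to1$ it reduces to $\big(\tk+\sqrt{(1-m)|\log(1-m)|}\big)^{-2}$, which describes the crossover from the classical divergence to the quantum saturation.

\begin{rem}
The loss in \eqref{ratio} can be large. Take $\tk=0$, $\Min=\Mout$ and $Nf=(\log N)/0.42$. Since $\E h(P_1+1/3)\approx0.415$, we have $\lambda_c(0.42,0)\le1$, and the ratio is at most $0.84$. In general, the choice $U=1+X_\lambda$ and Jensen's inequality give $J(\lambda,r)\le\log(2+1/\lambda)$. Hence $\lambda_c\le1/(e^{\ell_0}-2)$ for $\ell_0>\log2$, and the ratio decays exponentially in $\ell_0$. In the joint limit the capacity thus depends on $\Min$ even classically.
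\end{rem}

\begin{rem}
The constant $1$ in \eqref{A} is optimal. Let $Nf=c\log N$ with $c<1$, let $\tk=0$ and fix $\Mout$. A pattern equals $(1,\dots,1)$ with probability $N^{-c+o(1)}$. This pattern therefore occurs with both targets among the first $N^{c+o(1)}$, and $\pmax=o(N)$.
\end{rem}

At fixed quantum noise the saturation persists beyond \eqref{A}, as we show in Appendix~\ref{appcor}.

\begin{cor}\label{sat}
Fix $\tk>0$ and let $\Min=\Mout=m\to1$. Then $\pmax/N\to1/\tk^2$ in probability if and only if $N(1-m)\to\infty$.
\end{cor}

\section{Discussion and conclusion}

We have determined the capacity of the quantum perceptron of \cite{BMM} throughout the range \eqref{A}. The replica formula of \cite{BGMN} is correct in the order of limits used there, and well beyond it. It fails in one window only. In that window each input takes its minority value in about $\lambda_c$ of the rare patterns, and the Poisson statistics of this number lowers the capacity. Quantum noise reduces the capacity but enlarges the range of validity of the formula: for fixed $\tk>0$, within \eqref{A}, it suffices that $L=o(\sqrt N)$.

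We have not treated a vanishing input bias, negative values of $\tk$, or the range $L\gg k$ outside Corollary~\ref{sat}. Our results concern the point at which the Gardner volume vanishes, and not its value below that point.

\appendix

\section{Tools for the proof of the main result}\label{appT}

\subsection{Conventions}

The letters $c,C$ denote positive constants that do not depend on $N$. ``Whp'' means with probability tending to one, and asymptotic relations between random quantities hold in probability. If $p_*$ is the claimed value of $\pmax$, we must show for each small $\delta>0$ that whp $p\sim(1-\delta)p_*$ patterns are stored and $p\sim(1+\delta)p_*$ are not. We may pass to subsequences freely. We thus assume that $g\to g_0$ and that one of the following holds:
\begin{enumerate}
\item[(I)] $g_0>0$ and $\kappa_0\to\kappa_*<\infty$;
\item[(II)] $\kappa_0+L\to\infty$, and either $\ell\to0$ or $r\to\infty$;
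\item[(III)] $\ell\to\ell_0>0$ and $r\to r_0<\infty$.
\end{enumerate}
Call a pattern \emph{rare} if its target is $-1$, and \emph{common} otherwise. By \eqref{RSasy} and \eqref{A}, $pg\to\infty$ in each regime. We may therefore condition on the targets and assume that there are $n\sim pg$ rare patterns. In each regime,
\begin{equation}\label{sizes}
n=O(N),\qquad r^2vn=O(1),\qquad\log p=O(k),\qquad\log p=o(N).
\end{equation}

Put $y^\mu=(\one-x^\mu)/2$ and $a^\mu=y^\mu-f\one$. Site $j$ is \emph{active} in pattern $\mu$ if $y^\mu_j=1$. The $a_j^\mu$ are centred, have variance $v$, and satisfy $|a_j^\mu|\le1$. Let $n_j$ be the number of rare patterns in which $j$ is active, and let $\bar y=(n_j/n)_j$. Chernoff bounds show that whp:
\begin{enumerate}
\item[(F1)] every pattern has at most $C_1k$ active sites, and $\max_\mu|\one\cdot a^\mu|=o(N)$;
\item[(F2)] every rare pattern has at least $c_1k$ active sites, and so does every common one if $p=O(N)$;
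\item[(F3)] every site is active in at most $C(pf+\log N)$ patterns, and $n_j\le C(nf+\log N)$.
\end{enumerate}
For (F2) the failure probability is at most $CNe^{-Nfh(c_1)}$, and $h(c_1)\to1$ as $c_1\to0$.

We use the inequalities of Bernstein, Bennett, McDiarmid and Efron--Stein, and Gaussian concentration, as in \cite{BLM}. From the same source we take Rosenthal's inequality,
$\E|\sum X_i|^q\le C_q[(\sum\E X_i^2)^{q/2}+\sum\E|X_i|^q]$ for independent centred $X_i$ and $q\ge2$, and the symmetrization and contraction bound
\begin{equation}\label{contr}
\E\sup_{w\in\mathcal W}\sum_\nu\big[\psi(w\cdot X_\nu)-\E\psi(w\cdot X_\nu)\big]\le2\,\E\sup_{w\in\mathcal W}w\cdot\sum_\nu\varepsilon_\nu X_\nu .
\end{equation}
Here the $X_\nu$ are independent bounded vectors, $\psi$ is $1$-Lipschitz, $\mathcal W$ is bounded, and the $\varepsilon_\nu$ are independent random signs.

\subsection{From approximate to exact storage}

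For $\omega\in\R^N$ write $|\omega|=\|\omega\|/\sqrt N$, $\bar\omega=\one\cdot\omega/N$, and
\[
G_\mu(\omega)=\frac{\omega\cdot y^\mu}k,\qquad H_\mu(\omega)=\frac{\omega\cdot a^\mu}k=G_\mu(\omega)-\frac{\bar\omega}{1-f}.
\]
Given constants $\theta_-<\theta_+$, the \emph{deficit} $D_\mu$ is $(\theta_+-H_\mu)_+$ for a rare pattern and $(H_\mu-\theta_-)_+$ for a common one.

\begin{lem}\label{repair}
Suppose that $\theta_->0$ or $p=O(N)$. Let $\omega$ be a random vector such that whp
\begin{equation}\label{good}
\|\omega\|_\infty=o(k),\qquad\bar\omega=o(1),\qquad r|\omega|\le\theta_+-\theta_--c .
\end{equation}
Let $\gamma\to0$ satisfy $p/n\le\gamma^{-A}$ for a fixed integer $A\ge1$, and put $q=16A+24$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\gamma\le k^{-4}$, and whp at most $\gamma n$ deficits are non-zero;
\item[(b)] $\gamma\ge k^{-4}$, and whp $\sum_\mu D_\mu^q\le\gamma n$. Moreover, for a fixed $\iota>0$, the vector $\omega$ is supported on the first $N_0=\lfloor(1-\iota)N\rfloor$ sites and depends only on those components of the patterns.
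\end{enumerate}
Then whp the patterns are stored.
\end{lem}

\begin{proof}
Fix $\eta>0$ with $4\eta$ smaller than the constant $c$ in \eqref{good}. In case (a) we start from Step 2.

\emph{Step 1: corrections on reserved sites.} Among the last $N-N_0$ sites choose disjoint blocks $B_i$ of sizes $N_i=\lfloor\iota N/(2i^2)\rfloor$. Put $k_i=N_iv$, $\eta_i=\eta/(2i^2)$ and $\gamma_i=\gamma^{2^i}$. Let $i_*=O(\log\log k)$ be the first index with $\gamma_{i_*}<k^{-5}$.

Start from $e^0_\mu=\xi^\mu D_\mu$. For $1\le i\le i_*$ define
\[
d_\mu=-e_\mu^{i-1}\,1\{|e_\mu^{i-1}|>\eta_i\},\qquad
u_j^i=1\{j\in B_i\}\,\frac N{N_i}\sum_\nu d_\nu a_j^\nu,\qquad
e^i_\mu=H_\mu(u^i)-d_\mu .
\]
With $u=\sum_iu^i$, the sum telescopes, and $\omega+u$ has deficits at most $\eta+|e_\mu^{i_*}|$.

Condition on the sites used before step $i$. This fixes $d$, and
\[
k_ie^i_\mu=d_\mu\sum_{j\in B_i}\big((a_j^\mu)^2-v\big)+\sum_{j\in B_i}a_j^\mu\sum_{\nu\ne\mu}d_\nu a_j^\nu .
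\]
Rosenthal's inequality gives, with or without the term $\nu=\mu$,
\begin{equation}\label{ros}
\E\Big|\sum_\nu d_\nu a_j^\nu\Big|^q\le C\big[(v\|d\|^2)^{q/2}+v\|d\|_q^q\big].
\end{equation}
We apply it again to the sums over $j$. Since $k_i\ge1$, we obtain
\[
\E\|e^i\|_q^q\le Cp\,\big(\|d\|^2/N_i\big)^{q/2}+C\big(pk_i^{2-q}/N_i+k_i^{-q/2}\big)\|d\|_q^q .
\]
Suppose that $\|e^{i-1}\|_q^q\le n\gamma_{i-1}$. Then $\|d\|_q^q\le n\gamma_{i-1}$ and $\|d\|^2\le\eta_i^{2-q}n\gamma_{i-1}$. We also have $p/n\le\min(\gamma_{i-1}^{-A},k^{4A})$ and $\gamma_{i-1}\ge k^{-5}$. It follows that $\E\|e^i\|_q^q\le Ci^Cn\gamma_{i-1}^3$. By Markov's inequality, $\|e^i\|_q^q\le n\gamma_i$ except with probability $Ci^C\gamma_{i-1}$. These probabilities sum to $o(1)$. Hence whp only $O(nk^{-5})$ deficits of $\omega+u$ exceed $2\eta$.

Under the same conditioning, $\E(\one\cdot u^i)^2=\E\|u^i\|^2\le Ci^C\gamma_{i-1}nk$. Therefore $\|u\|^2=o(nk)$ and $\bar u=o(1)$. From \eqref{ros} and $vn=O(k)$ we also get $\E\|u^i\|_q^q\le Ci^C\gamma_{i-1}nk^{q/2}$. So only $o(nk^{-q/4})$ sites have $|u_j|>k^{3/4}$.

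Set $u_j=0$ at those sites. By (F3) each site is active in $O(k^{4A+1})$ patterns, so this changes $G_\mu$ for $o(nk^{-5})$ patterns. By Cauchy--Schwarz it changes $\bar u$ by $o(1)$. We rename $\omega+u$ as $\omega$ and replace $\gamma$ by $k^{-4}$. The bound $p/n\le\gamma^{-A}$ still holds.

\emph{Step 2: removal of the last errors.} Now $\gamma\le k^{-4}$, and the set $S_0$ of patterns with deficit above $2\eta+o(1)$ has at most $\gamma n$ elements. For a set $S$ of patterns, let $B(S)$ be the set of sites active in at least one of them, and let
$\operatorname{exc}(S)=\sum_{\mu\in S}\one\cdot y^\mu-|B(S)|$. With $b=2A+4$, we claim that whp
\begin{equation}\label{exp}
\operatorname{exc}(S)\le b|S|\qquad\text{whenever }|S|\le2\gamma n .
\end{equation}
Reveal the $s$ patterns of $S$ one at a time. The probability that (F1) holds and $\operatorname{exc}(S)\ge bs$ is at most
$\Pr(\mathrm{Bin}(\lceil C_1ks^2\rceil,f)\ge bs)\le(Cksf)^{bs}$.
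Put $z=s/N\le C\gamma$. Then $ksf\le2k^2z\le C\sqrt z$ and $p/s\le Cz^{-A-1}$. The union bound over sets of size $s$ thus gives $(Cz)^s\le(C\gamma)^s$. Summing over $s\ge1$ proves \eqref{exp}.

Starting from $S=S_0$, repeatedly add to $S$ a pattern with more than $2b$ active sites in $B(S)$. The process stops with $|S|\le2|S_0|$. Indeed, $|S_0|\ge1$ additions would create an excess of at least $(2b+1)|S_0|$, contradicting \eqref{exp}.

In a non-empty $S'\subset S$, the number of pairs $(\mu,j)$ such that $j$ is active both in $\mu$ and in another member of $S'$ is at most $2\operatorname{exc}(S')$. Hence some member shares at most $2b$ sites with the others. By removing such members in turn, we can order $S$ so that each pattern shares at most $2b$ active sites with the preceding ones.

Go through $S$ in this order. On the new active sites of each pattern, reset the weights to $W$ if the pattern is rare and to $-W$ if it is common. For a large constant $W$, (F2) gives $G_\mu\ge\theta_+$ for the rare members of $S$. If $p=O(N)$, it also gives $G_\mu\le\theta_-$ for the common members. Otherwise these satisfy $G_\mu\le2bW/k<\theta_-$.

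A pattern outside $S$ contains at most $2b$ modified sites, so its $G_\mu$ changes by $o(1)$. Since $|B(S)|\le C\gamma nk$, the quantity $\|\omega\|^2$ grows by $o(nk)$ and $\bar\omega$ changes by $o(1)$. All deficits are now at most $2\eta+o(1)$. By \eqref{sizes}, the two steps have increased $r|\omega|$ by at most $o(1)$.

\emph{Step 3: the weights.} Put $\theta=(\theta_++\theta_-)/2$, $s=2v\theta/\Min$ and $w=\omega+(s-\bar\omega)\one$. Since $x^\mu=\Min\one-2a^\mu$,
\begin{equation}\label{conv}
w\cdot x^\mu=2k\big(\theta-H_\mu(\omega)\big)-2(s-\bar\omega)\,\one\cdot a^\mu,\qquad
\tk\|w\|\le k\big(r|\omega|+r|s|\big).
\end{equation}
By (F1), $(s-\bar\omega)\,\one\cdot a^\mu=o(k)$ uniformly in $\mu$. Also $r|s|=O(\tk/\sqrt N)=o(1)$. Thus
$\xi^\mu w\cdot x^\mu\ge k(\theta_+-\theta_--4\eta-o(1))>\tk\|w\|$ for every $\mu$.
\end{proof}

\subsection{An obstruction to storage}

Let $\mathcal K$ be the convex hull of the vectors $y^\mu$ of the common patterns. If the patterns are stored, then
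\begin{equation}\label{obs}
\big\|\pi-(1-\tau)\bar y-\tfrac\tau2\one\big\|>\big(1-\tfrac\tau2\big)\tk\qquad\text{for all }\pi\in\mathcal K,\ 0\le\tau\le1 .
\end{equation}
To see this, take a solution with $\|w\|=1$. The affine function $y\mapsto w\cdot(\one-2y)$ is $2$-Lipschitz. It exceeds $\tk$ at $\pi$, is below $-\tk$ at $\bar y$, and vanishes at $\one/2$.

The next lemma produces points of $\mathcal K$. For $\pi\in[0,1]^N$ set
\[
I(\pi)=\sum_j\Big[f\,h\Big(\frac{\pi_j}f\Big)+(1-f)\,h\Big(\frac{1-\pi_j}{1-f}\Big)\Big],\qquad
\chi(\pi)=\sum_j\frac{(\pi_j-f)^2}v .
\]
Since $h(u)\le(u-1)^2$, we have $I\le\chi$ term by term.

\begin{lem}\label{hull}
Suppose that $L\to\infty$ and $p'=p-n\ge cNe^L/L$, and fix $\eta>0$. Let $\pi$ be deterministic, with $I(\pi)\le(1-2\eta)L$, $\chi(\pi)\le CL$ and $\pi_j\le CLf$. Suppose that each $v_j=\pi_j(1-\pi_j)$ is either zero or at least $cf$. Then $\Pr(\pi\notin\mathcal K)=o(1/k)$, uniformly in $\pi$.
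\end{lem}

\begin{proof}
Let $F=\{j:v_j>0\}$. If $F$ is empty, each common pattern equals $\pi$ with probability $e^{-I(\pi)}$, and the claim follows. Assume then that $F\neq\emptyset$.

Let $Q$ be the product Bernoulli law with mean $\pi$, and let $\mathcal L(y)$ be its density with respect to the law of a pattern. Put $M=e^{(1-\eta)L}$ and $\mathcal E=\{\mathcal L>M\}$. Under $Q$, $\log\mathcal L$ is a sum of independent terms, each at most $\log(CL)$. Their means are non-negative and sum to $I(\pi)$. Their variances sum to at most $\chi(\pi)$, because $u\log^2u\le(u-1)^2$. Chebyshev's inequality then gives $Q(\mathcal E\mid y_j)\le C/L$ for every $j$.

Define
\[
\mathcal B=\Big\{z\in\R^F:|z_j|\le v_j,\ \sum_jz_j^2/v_j\le1\Big\},\qquad
\mathcal W=\Big\{w\in\R^F:\max_{z\in\mathcal B}w\cdot z=1\Big\}.
\]
For $w\in\mathcal W$ and $S=\sum_{j\in F}w_j(y_j-\pi_j)$, we claim that
\begin{equation}\label{three}
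\E_QS_+\ge\tfrac18,\qquad\E_Q[S_+1_{\mathcal E}]\le C/\sqrt L,\qquad\E_QS^2\le1/(cf).
\end{equation}

For the first bound, take $z\in\mathcal B$ with $w\cdot z=1$, so that all $w_jz_j\ge0$. Let $Y=\sum_jz_j(y_j-\pi_j)/v_j$, and let $\hat Y$ be $Y$ clipped to $[-3,3]$. Changing $y_j$ from $0$ to $1$ moves $\hat Y$ in the direction of $z_j$. The change equals $z_j/v_j$ when the other terms of $Y$ sum to a value in $[-2,2]$, which has probability at least $3/4$. Hence $3\,\E_Q|S|\ge\E_Q[S\hat Y]\ge3/4$. As $S$ is centred, the first bound follows.

The second expectation equals $w\cdot z'$, where $z'_j=\E_Q[(y_j-\pi_j)1_{\mathcal E\cap\{S>0\}}]$. We have $|z'_j|\le Cv_j/L$, and Bessel's inequality gives $\sum_jz_j'^2/v_j\le Q(\mathcal E)$. So $z'\in CL^{-1/2}\mathcal B$. The third bound follows by testing $w$ on the point $z_j=v_jw_j(cf/\E_QS^2)^{1/2}$ of $\mathcal B$.

For each common pattern let $X_\nu\in\R^F$ have components $\mathcal L(y^\nu)1\{y^\nu\notin\mathcal E\}(y_j^\nu-\pi_j)$, and put
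\[
V=\min_{w\in\mathcal W}\frac1{p'}\sum_\nu(w\cdot X_\nu)_+ .
\]
Patterns with $\mathcal L>0$ agree with $\pi$ outside $F$. If $\pi\notin\mathcal K$, a separating hyperplane therefore gives $V=0$.

Let $\zeta=MN/p'\to0$ and $R=p'^{-1}\sum_\nu\varepsilon_\nu X_\nu$. Since $\E X_{\nu j}^2\le Mv_j$, we have $\E\sum_jR_j^2/v_j\le\zeta$. Since also $|X_{\nu j}|\le M$ and $\log N\le Nf$, Bernstein's inequality gives $\E\max_j|R_j|/v_j\le C\sqrt\zeta$. Thus $\E\sup_{\mathcal W}w\cdot R=o(1)$. By \eqref{contr} and \eqref{three}, $\E V\ge1/8-o(1)$.

Replacing $X_\nu$ with an independent copy $X'_\nu$ increases $V$ by at most $(w^*\cdot X_\nu')_+/p'$, where the minimizer $w^*$ is independent of $X'_\nu$. The Efron--Stein inequality and \eqref{three} give $\operatorname{Var}V\le M/(cfp')=O(\zeta/k)$. Chebyshev's inequality completes the proof.
\end{proof}

\section{Moderate output bias and stability}\label{appI}

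This appendix treats regime (I), in which $n\asymp p\asymp N$. Let $\mathsf A$ be the $p\times N$ matrix with entries $-\xi^\mu a_j^\mu/\sqrt v$, and let $\mathsf G$ be a standard Gaussian matrix. Gordon's inequality \cite{Gordon} states that, for compact subsets $\mathcal X,\mathcal Y$ of unit spheres and a continuous function $\varphi$,
\begin{equation}\label{gordon}
\E\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big[x\cdot\mathsf Gy+\varphi(x,y)\big]\ge
\E\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big[Z\cdot x+Z'\cdot y+\varphi(x,y)\big],
\end{equation}
where $Z,Z'$ are independent standard Gaussian vectors. The min--max on the left is a $1$-Lipschitz function of $\mathsf G$.

\begin{lem}\label{lind}
Let $\psi\ge0$ be non-decreasing and $C^3$, with its first three derivatives bounded in modulus by $C(1+z_+)^C$. Let $|t_\mu|\le C$. Let $\mathcal U$ be a set of at most $k^{CN}$ vectors with $\|u\|_\infty\le C/\sqrt N$. Then
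\[
\E\min_{u\in\mathcal U}\sum_\mu\psi\big(t_\mu-(\mathsf Au)_\mu\big)=
\E\min_{u\in\mathcal U}\sum_\mu\psi\big(t_\mu-(\mathsf Gu)_\mu\big)+o(N),
\]
uniformly in $t$ and $\mathcal U$. The same holds if some rows are omitted.
\end{lem}

\begin{proof}
Replace the minimum with the free energy at inverse temperature $\beta=k^{1/8}$. The error is $O(N\log k/\beta)$. Then exchange the entries of the two matrices one at a time.

With $z_\mu$ denoting the argument of $\psi$, the third derivative of the free energy in the entry $(\mu,j)$ is bounded by $C\beta^2N^{-3/2}\langle(1+(z_\mu)_+)^C\rangle$, where the bracket is the Gibbs average. The factor $e^{-\beta\psi(z_\mu)}$ is non-increasing in $z_\mu$. By Chebyshev's association inequality, removing it from the Gibbs weight can only increase this average. The resulting Gibbs measure does not depend on row $\mu$.

For fixed $u$, the other entries of that row contribute to $z_\mu$ a term with bounded moments, by Rosenthal's inequality and $Nv\ge1$. The first two moments of the exchanged entries agree, and $\E|\mathsf A_{\mu j}|^3\le v^{-1/2}$. Each exchange therefore costs $O(\beta^2N^{-3/2}v^{-1/2})$. The total cost is $O(\beta^2N/\sqrt k)=o(N)$.
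\end{proof}

\subsection{Storage below capacity}

Let $p\sim(1-\delta)N\aRS$. By \eqref{RS} there are constants $s$, $\kappa'>\kappa_*$ and $\iota>0$ such that $t_\mu=\kappa'-\xi^\mu s$ satisfies $\sum_\mu\Gamma(t_\mu)\le(1-3\iota)N$.

Let $\mathcal Y$ be the set of unit vectors supported on the first $N_0$ sites with $\one\cdot u=0$ and $\|u\|_\infty\le K/\sqrt N$. Truncating, centring and normalizing $Z'$ shows that $\E\max_{\mathcal Y}Z'\cdot u\ge\sqrt{(1-2\iota)N}$ for a large constant $K$. Let $\mathcal X$ be the set of non-negative unit vectors of $\R^p$. By \eqref{gordon},
\[
\E\min_{x\in\mathcal X}\max_{u\in\mathcal Y}x\cdot(\mathsf Gu-t)\ge\sqrt{(1-2\iota)N}-\sqrt{(1-3\iota)N}.
\]
So whp the min--max is positive. By the separation theorem, some $u$ in the convex hull of $\mathcal Y$ then satisfies $\mathsf Gu\ge t$ componentwise.

Round the components of $u$, independently and without bias, to multiples of $1/(k\sqrt N)$. This changes $\one\cdot u$ and each $(\mathsf Gu)_\mu$ by a variable whose $40$th moment is $O(k^{-40})$. Let $\mathcal U$ consist of the grid vectors supported on the first $N_0$ sites with
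\[
\|u\|\le1+1/k,\qquad\|u\|_\infty\le2K/\sqrt N,\qquad|\one\cdot u|\le k^{-1/2}.
\]
We have shown that $\min_{\mathcal U}\sum_\mu(t_\mu-(\mathsf Gu)_\mu)_+^{40}=o(N)$ in probability. This also holds in expectation, because $0\in\mathcal U$. By Lemma~\ref{lind} it holds for $\mathsf A$ as well.

Let $u$ be a minimizer for $\mathsf A$, and put $\omega=\sqrt{kN}\,u$ and $\theta_\pm=s\pm\kappa'$. Then $D_\mu=(t_\mu-(\mathsf Au)_\mu)_+$. Condition \eqref{good} holds, since $\|\omega\|_\infty=O(\sqrt k)$, $|\bar\omega|\le k^{-1/2}$ and $r|\omega|=2\kappa_0\|u\|$. Lemma~\ref{repair}(b) applies with $A=1$ and with $\gamma$ tending to zero slowly enough.

\subsection{No storage above capacity}

Let $p\sim(1+\delta)N\aRS$. Write $[z]$ for the largest point of a finite grid that does not exceed $z$. If there is none, put $[z]=-\infty$, with $\Gamma(-\infty)=0$. The function $\Gamma$ is continuous and increases from $0$ to $\infty$. We can therefore fix a grid such that, for large $N$,
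\begin{equation}\label{grid}
(p-n)\,\Gamma([\kappa_0-s])+n\,\Gamma([\kappa_0+s])\ge(1+\delta/2)N\qquad\text{for all }s .
\end{equation}

Let $\iota>0$ be small, and suppose that $w$ stores the patterns. Let $T$ index the $\lceil\iota N\rceil$ largest $|w_j|$, and let $u$ be $w$ with those components set to zero. Then \eqref{store} implies
\begin{equation}\label{split}
(\mathsf Au)_\mu>\kappa_0\|u\|-\xi^\mu s_\mu,\qquad
s_\mu=\frac1{\sqrt v}\Big(\frac{\Min}2\,\one\cdot w-\sum_{j\in T}w_ja_j^\mu\Big).
\end{equation}

Half-spaces that depend on $\lceil\iota N\rceil$ given coordinates have VC dimension $\lceil\iota N\rceil+1$. By Sauer's lemma, the number of choices of $T$, multiplied by the number of subsets that such half-spaces cut from $2p$ points, is at most $e^{\vartheta N}$. Here $\vartheta\to0$ as $\iota\to0$.

The Vapnik--Chervonenkis inequality \cite{VC} bounds by $4e^{\vartheta N-mz^2/8}$ the probability that some such half-space has its frequency, among $m\le p$ independent patterns, differing from its probability by more than $z$. Hence whp the following holds for all $w$ at once:
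\begin{enumerate}
\item[(VC)] within each of the two classes, the empirical distribution function of the $s_\mu$ is within $C\sqrt\vartheta$ of the distribution function of the corresponding variable $s$ for a fresh pattern.
\end{enumerate}
For small $\iota$ this excludes $u=0$, which would give $\xi^\mu s_\mu>0$ for all $\mu$. We normalize $\|u\|=1$ and distinguish two cases, according to a constant $K$.

\emph{Case 1: $\|u\|_\infty\le K/\sqrt N$.} Put $t_\mu=[\kappa_0-\xi^\mu s_\mu]$, so that $\mathsf Au\ge t$. By (VC) and \eqref{grid}, for small $\iota$,
\begin{equation}\label{tbig}
\sum_\mu\Gamma(t_\mu)\ge(1+\delta/3)N .
\end{equation}
Fix $T$ and condition on the columns in $T$. At most $e^{C\vartheta N}$ vectors $t$ can occur, because each is determined by a bounded number of half-spaces. Fix one that satisfies \eqref{tbig}, and discard the rows with $t_\mu=-\infty$.

Take a small $\eta>0$, and let $S$ be obtained by deleting at most $\eta N$ further rows. Then $\sum_{\mu\in S}\Gamma(t_\mu)\ge(1+\delta/4)N$. We apply \eqref{gordon}, minimizing over unit vectors $u$ and maximizing over non-negative unit vectors supported on $S$. This gives
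\[
\E\min_{\|u\|=1}\big\|\big((t-\mathsf Gu)_+\big)_S\big\|\ge\sqrt{(1+\delta/4)N}-\sqrt N-O(1).
\]
If $\eta$ is small, Gaussian concentration and a union bound show that whp this minimum exceeds $c\sqrt N$ for all such $S$. Every unit vector then has more than $\eta N$ rows with $t_\mu-(\mathsf Gu)_\mu>c_2$, for some $c_2>0$.

Choose a smooth non-decreasing $\psi$ equal to $0$ on $(-\infty,c_2/2]$ and to $1$ on $[c_2,\infty)$. Among the unit vectors that vanish on $T$ and satisfy $\|u\|_\infty\le K/\sqrt N$, take a net $\mathcal U$ of mesh $1/(k\sqrt N)$ in the maximum norm, with $|\mathcal U|\le k^{CN}$. By Lemma~\ref{lind},
\[
\E\min_{u\in\mathcal U}\sum_\mu\psi\big(t_\mu-(\mathsf Au)_\mu\big)\ge\eta N/2 .
\]
By McDiarmid's inequality, applied to the rows, this minimum vanishes with probability at most $e^{-c_3N}$. The constant $c_3$ depends on neither $\iota$ nor $K$.

On (F1), passing to the net changes each $(\mathsf Au)_\mu$ by $O(k^{-1/2})$. A solution of $\mathsf Au\ge t$ would thus make the minimum vanish. We now fix $\iota$ so small that the union bound over $T$ and $t$ tends to zero. For every fixed $K$, Case 1 then has probability $o(1)$.

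\emph{Case 2: $\|u\|_\infty>K/\sqrt N$.} We use the Kolmogorov--Rogozin inequality \cite{Rogozin}. It states that if each of $m$ independent variables puts mass at most $1-f$ on every interval of length $z$, then their sum puts mass at most $CM/(z\sqrt{mf})$ on every interval of length $M\ge z$.

In the present case $|w_j|>K/\sqrt N$ for all $j\in T$. We may thus take $z=K/\sqrt k$ and obtain $\Pr(|s|\le M)\le CM/(K\sqrt\iota)$. Given $M$, choose $K$ so that this is at most $1/3$. By (VC), at least $n/4$ patterns have $\xi^\mu s_\mu<-M$. Then \eqref{split} gives $\|\mathsf Au\|_1\ge Mn/4$.

On the other hand, \eqref{contr} gives $\E\sup_{\|u\|\le1}\|\mathsf Au\|_1\le p+2\sqrt{pN}$. Case 2 therefore has probability at most $C/M+o(1)$. Since $M$ is arbitrary, whp the patterns are not stored.

\section{Large output bias or large stability}\label{appII}

\subsection{Asymptotics of the replica formula}

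With $\Delta=2\kappa_0+\sqrt{2L}\to\infty$, equation \eqref{RSasy} says that $1/\aRS\sim g(1-g)\Delta^2$. Note that $t_+^2\le\Gamma(t)\le t_+^2+1$. If $g_0>0$, the claim follows from
\[
\min_s\big[(1-g)(\kappa_0-s)_+^2+g(\kappa_0+s)_+^2\big]=4g(1-g)\kappa_0^2 .
\]

If $g_0=0$, put $z=s-\kappa_0$. Since $\Gamma(-z)\le e^{-z^2/2}$ for $z\ge0$, the choice $z=\sqrt{2L}$ gives $1/\aRS\le g(\Delta^2+2)$. For the converse fix $\eta\in(0,1)$. If $z\ge\sqrt{2L}-\eta\Delta$, the second term in \eqref{RS} is at least $g(1-\eta)^2\Delta^2$. Otherwise
\[
\Gamma(-z)\ge(\eta\Delta/2)^2\,\Pr\big(Z>(1-\eta/2)\sqrt{2L}\big)\gg g\Delta^2 .
\]
This proves \eqref{RSasy}.

We now turn to regime (II), with $p\sim(1\pm\delta)N\aRS$. Put
\[
d_\mu=1\{\mu\text{ is rare}\}-\frac np,\qquad\lambda=v\|d\|^2=\frac{vn(p-n)}p .
\]
By \eqref{RSasy}, $\lambda\asymp k/\Delta^2=o(k)$, and along a subsequence
\[
r\sqrt\lambda\to\rho,\qquad\sqrt{2\ell\lambda}\to\beta,\qquad\rho+\beta=\sqrt{1\pm\delta}.
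\]
The components of $\sum_\mu d_\mu a^\mu$ are independent, with variance $\lambda$ and fourth moment at most $3\lambda^2+\lambda$. Since $N\lambda\to\infty$, Chebyshev's inequality gives
\begin{equation}\label{norm}
\Big\|\sum_\mu d_\mu a^\mu\Big\|^2\sim N\lambda .
\end{equation}
In the same way, $\|\bar y-f\one\|^2\sim k/n$.

\subsection{Storage below capacity}

Here $\rho+\beta<1$. Choose $\iota,\eta>0$ and $\beta_1>\beta/\sqrt{1-\iota}$ such that $\rho/\sqrt{1-\iota}+\beta_1+2\eta<1$. Set
\[
\omega_j=1\{j\le N_0\}\,\frac N{N_0}\sum_\mu d_\mu a_j^\mu,\qquad
\theta_+=1-g_0-\eta,\qquad\theta_-=\beta_1-g_0+\eta .
\]
As in \eqref{norm}, $r|\omega|\to\rho/\sqrt{1-\iota}$. Also $\E\bar\omega^2=O(\lambda/N)=o(1)$. Bennett's inequality, together with $\lambda=o(k)$ and $k\ge c\log N$, gives $\|\omega\|_\infty=o(k)$. Hence \eqref{good} holds. Moreover $\theta_->0$ if $g_0=0$, and $p=O(N)$ if $g_0>0$.

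If $g_0=0$, put $\Lambda=L$. If $g_0>0$, then $\beta=0$, and we choose $\Lambda\to\infty$ with $\Lambda=o(\min(k,k/\lambda))$. In both cases $p/n\le2e^\Lambda$ and $\Lambda=O(k)$, and for every fixed $C$
\begin{equation}\label{Lam}
\lambda\,(\Lambda/k)\,e^{C\Lambda/k}\to\beta^2/2,\qquad\lambda\,(\Lambda/k)^2\to0 .
\end{equation}
For $g_0=0$ this is where (II) is used: either $\ell\to0$, or $r\to\infty$, in which case $\lambda\to0$ and $\beta=0$.

With $k_0=N_0v$, write $H_\mu=d_\mu S_\mu+Y_\mu$, where
\[
S_\mu=\frac1{k_0}\sum_{j\le N_0}(a_j^\mu)^2,\qquad
Y_\mu=\frac1{k_0}\sum_{j\le N_0}a_j^\mu\sum_{\nu\ne\mu}d_\nu a_j^\nu .
\]
The moment generating function of the inner sum is at most $\exp(\lambda z^2e^{|z|}/2)$ at the point $z$. Take $z=\tau\Lambda a_j^\mu/k_0$, average over $a_j^\mu$, and multiply over $j$. By \eqref{Lam}, for each fixed $\tau$ and large $N$,
\[
\E e^{\tau\Lambda Y_\mu}\le e^{\Lambda\tau^2\beta_1^2/4}.
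\]
We take $\tau=2/\beta_1$ and $\tau=-\eta/\beta_1^2$, and apply a Chernoff bound to $S_\mu$. For all $t\ge0$ we get
\begin{gather*}
\Pr\Big(Y_\mu>\beta_1+\frac{\eta+t}2\Big)\le e^{-\Lambda-c\Lambda(1+t)},\\
\Pr\Big(Y_\mu<-\frac{\eta+t}2\Big)+\Pr\Big(S_\mu<1-\frac{\eta+t}3\Big)\le2e^{-c\Lambda(1+t)}.
\end{gather*}
If $D_\mu>t$, one of these three events occurs. For a common pattern with $g_0=0$, it must be the first. All other cases involve only $O(n)$ patterns. Therefore
\[
\sum_\mu\Pr(D_\mu>t)\le Cne^{-c\Lambda(1+t)}.
\]
Put $\gamma=e^{-c\Lambda/2}$, so that $p/n\le\gamma^{-A}$ for some fixed $A$. Whp both the number of non-zero deficits and $\sum_\mu D_\mu^q$ are at most $\gamma n$. Along a subsequence, either (a) or (b) of Lemma~\ref{repair} applies.

\subsection{No storage above capacity}\label{appIIup}

Here $\rho+\beta>1$. Suppose first that $\rho>1$, and let $\pi\in\mathcal K$ be the mean of the common $y^\mu$. Then $\bar y-\pi=\sum_\mu d_\mu a^\mu/\|d\|^2$. By \eqref{norm}, $\|\pi-\bar y\|^2\sim kv/\lambda\sim\tk^2/\rho^2$. This contradicts \eqref{obs} with $\tau=0$.

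Suppose now that $\rho\le1$. Then $\beta>0$, so $r=O(\sqrt\ell)$. In regime (II) this forces $L\to\infty$, $\ell\to0$, $\lambda\to\infty$ and $N/n\sim2L/\beta^2$. Choose $\rho'\in[0,1)$ with $1-\rho'<\beta$ and with either $\rho'<\rho$ or $\rho'=0$. The point
\[
\pi=\bar y-\rho'(\bar y-f\one)
\]
satisfies $\|\pi-\bar y\|\le\tk$ whp. By \eqref{obs}, it suffices to show that $\pi\in\mathcal K$ whp.

We have $\chi(\pi)\sim2L(1-\rho')^2/\beta^2$. The fourth moment bound used for \eqref{norm} gives
\begin{equation}\label{cube}
\E\sum_j\frac{|\pi_j-f|^3}{v^2}\le\frac{CN}{n\sqrt\lambda}=o(L).
\end{equation}
Since $h(u)\le(u-1)^2/2+|u-1|^3/2$, it follows that $I(\pi)\le\chi(\pi)/2+o(L)\le(1-c)L$. By (F3), $\pi_j\le CLf$.

It remains to handle the components close to $0$ or $1$. For $\tau\in(0,1)$, define $\pi^\tau$ by replacing each $\pi_j<f/2$ with $(f/2)\,1\{\tau<2\pi_j/f\}$, and by treating each $1-\pi_j<f/2$ in the same way. Then $\pi=\int_0^1\pi^\tau\,d\tau$.

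A modified component has $n_j<nf/2$ or $n-n_j<nf/2$. There are thus at most $nf+3=O(k)$ distinct points $\pi^\tau$. A modified component also has $|\pi_j-f|\ge f/2$, and this distance at most doubles. By \eqref{cube}, these components contribute $o(L)$ to $\chi(\pi^\tau)$, and hence to $I(\pi^\tau)$.

Conditionally on the rare patterns, Lemma~\ref{hull} applies to every $\pi^\tau$. By a union bound they all lie in $\mathcal K$ whp, and then so does $\pi$. Together with Appendix~\ref{appI}, this proves Theorem~\ref{main}(i).

\subsection{Proof of Corollary~\ref{sat}}\label{appcor}

If $Nf\ge2\log N$, Theorem~\ref{main}(i) and \eqref{cross} give the limit. Suppose that $Nf\to\infty$ with $Nf\le2\log N$, and take $p\sim(1\pm\delta)N/\tk^2$. Then $n\sim(1\pm\delta)k/\tk^2$. For the upper sign, the first paragraph of Appendix~\ref{appIIup} applies unchanged, with $\rho^2=1+\delta$.

For the lower sign, let $\omega$ be the indicator of the set $B$ of sites that are active in some rare pattern. Since $n=O(k)$, whp every rare pattern has $(1+o(1))k$ active sites. Hence $H_\mu=1+o(1)$ for the rare patterns, and $r|\omega|=\tk\sqrt{|B|}/k\le\sqrt{1-\delta}+o(1)$.

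The probability that some common pattern has two active sites in $B$ is $O(p|B|^2f^2)=O(k^6/N)$. Hence whp $H_\mu=o(1)$ for all common patterns. Now \eqref{conv} with $\theta=1/2$ gives a solution, because $|s-\bar\omega|=O(k^2/N)$ and $\max_\mu|\one\cdot a^\mu|=O(\log N)$.

Finally, suppose that $Nf$ is bounded along a subsequence. With probability bounded away from zero, the first $\lceil2N/\tk^2\rceil$ targets all equal $+1$. Whp the corresponding patterns have $\one\cdot x^\mu\ge N/2$, and then $w=\one$ stores them.

\section{The Poisson window}\label{appIII}

\subsection{Properties of the variational problem}

When $\lambda$ is fixed we write $P=P_\lambda$ and $X=X_\lambda$, and $\|\cdot\|_2$ denotes the $L^2$ norm of a function of $P$.

\begin{lem}\label{lemJ}
(a) The infimum in \eqref{J} is attained. It equals the supremum of
\[
\Psi(\phi)=\E[\phi X]-\E[e^\phi-1]-r\|\phi\|_2
\]
over the bounded functions $\phi=\phi(P)$ with $\E\phi=0$.

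(b) For $\ell>0$ we have $0<\lambda_c<\infty$. Moreover $J(\lambda,r)>\ell$ for $\lambda<\lambda_c$, and $J(\lambda,r)<\ell$ for $\lambda>\lambda_c$.

(c) $\lambda_c(\ell,r)<(r+\sqrt{2\ell})^{-2}$.
\end{lem}

\begin{proof}
(a) Put $h=+\infty$ on the negative axis. Then $\E h(U)=\sup_\phi\E[\phi U-e^\phi+1]$, the supremum being over bounded $\phi$. The admissible $U$ have the form $X+t+e$, with $t\in\R$ and $\|e\|_2\le r$. This ball is weakly compact, and the last expectation is affine and continuous in $e$ and concave in $\phi$. The minimax theorem gives
\[
\min_{\|e\|_2\le r}\E h(X+t+e)=\sup_\phi\big[\Psi(\phi)+t\,\E\phi\big].
\]
The function $s\mapsto\sup_{\E\phi=s}\Psi(\phi)$ is concave, and it is finite because $\Psi\le\E h(X)$. It thus has a supergradient at $0$. So the minimum over $t$ is attained and equals the value of this function at $0$.

(b) For $\lambda<\lambda'$, realize $P_\lambda$ as a thinning of $P_{\lambda'}$, so that $\E[X_\lambda\mid P_{\lambda'}]=X_{\lambda'}$. If $U$ is optimal for $\lambda$, then $\E[U\mid P_{\lambda'}]$ is admissible for $\lambda'$. By Jensen's inequality its cost is strictly smaller, unless $U$ is constant. In that case $U=1$ is admissible and $J=0$. So $J$ is non-increasing in $\lambda$, and strictly decreasing where it is positive.

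Next, $J\le\E h(X)\le1/\lambda$. Finally, for any $K>0$, the function $\phi=K(1\{P\ge1\}-\Pr(P\ge1))$ has $\Psi(\phi)\to K$ as $\lambda\to0$. Hence $J\to\infty$ in that limit. These facts give (b).

(c) We first show that
\begin{equation}\label{half}
\text{for every }\lambda>0\text{ there is }t>0\text{ with }\lambda\,\E h(t+X_\lambda)<\tfrac12 .
\end{equation}
For $\lambda\le1/2$ take $t=1/2$. From $\log(\frac12+z)\le z/2$ we get $h(\frac12+z)\le h(\frac12)+z^2/4$ for $z\ge0$. As $h(\frac12)<\frac14$, we find $\lambda\,\E h(t+X)<\lambda/4+(1+\lambda)/4\le\frac12$.

For $\lambda\ge1/2$ take $t=1/(2\lambda)$. Let $\psi_0$ be the digamma function, which satisfies $\log(i+\frac12)<\psi_0(i+1)$, and let $E_1(\lambda)=\int_\lambda^\infty e^{-z}\,dz/z$. We have $\E\psi_0(P+1)=\log\lambda+E_1(\lambda)$, since both sides have derivative $(1-e^{-\lambda})/\lambda$ and the same limit at $0$. Using also $\E[P\varphi(P)]=\lambda\,\E\varphi(P+1)$, we obtain
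\[
\lambda\,\E h(t+X)=\E\Big[\big(P+\tfrac12\big)\log\frac{P+\frac12}\lambda\Big]-\frac12
<\frac12+\big(\lambda+\tfrac12\big)E_1(\lambda)-e^{-\lambda}.
\]
The function $e^{-\lambda}/(\lambda+\frac12)-E_1(\lambda)$ vanishes at infinity. Its derivative is $e^{-\lambda}(1-2\lambda)/[4\lambda(\lambda+\frac12)^2]$, which is non-positive for $\lambda\ge1/2$. The function is therefore non-negative there, and \eqref{half} follows.

Now suppose that $z=1-r\sqrt\lambda>0$, and put $\lambda'=\lambda/z^2$. For $t>0$ the variable $U=1+t+z(X_\lambda-1)$ is admissible. We compare it with $t+X_{\lambda'}$ through
\[
U_s=1+t+\frac z\lambda\big(P_{s\lambda}-s\lambda\big)+\frac1{\lambda'}\big(P'_{(1-s)\lambda'}-(1-s)\lambda'\big)\ge t,\qquad0\le s\le1,
\]
where the two Poisson variables are independent. Differentiation gives
\[
\frac d{ds}\E h(U_s)=\frac1{\lambda'}\,\E\big[R_{z/\lambda}(U_s)-R_{1/\lambda'}(U_s)\big],\qquad
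R_b(u)=\frac{h(u+b)-h(u)-bh'(u)}{b^2}.
\]
Since $R_b(u)=\int_0^1(1-y)(u+yb)^{-1}\,dy$ decreases in $b$ and $z/\lambda\ge1/\lambda'$, the derivative is non-positive. Hence $J(\lambda,r)\le\E h(t+X_{\lambda'})$.

At $\lambda=(r+\sqrt{2\ell})^{-2}$ we have $\lambda'=1/(2\ell)$, and \eqref{half} provides a $t$ for which this bound is below $\ell$. The bound is continuous in $\lambda$, so it stays below $\ell$ for slightly smaller $\lambda$. This proves (c).
\end{proof}

In regime (III), \eqref{A} forces $f\to0$ and $g\to0$, so that $k\sim Nf$. Take $p\sim\lambda/(fg)$ with a fixed $\lambda\ne\lambda_c(\ell_0,r_0)$. Then $nf\to\lambda$. The counts $n_j$ are independent and converge in law to $P_\lambda$, with all moments bounded.

\subsection{Storage below capacity}

Let $\lambda<\lambda_c$. By Lemma~\ref{lemJ}, applied with $r=r_0$, there are $\eta>0$ and a bounded $\phi$ with $\E\phi=0$ and $\Psi(\phi)>\ell_0+5\eta$. Set
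\[
\omega_j=\phi(n_j),\qquad\theta_+=\E[\phi X]-2\eta,\qquad\theta_-=\ell_0+\E[e^\phi-1]+2\eta .
\]
By Jensen's inequality $\theta_->0$. The law of large numbers gives $\bar\omega\to0$ and $|\omega|\to\|\phi\|_2$, so \eqref{good} holds.

For a common pattern, $\E e^{kG_\mu}=\big(1+f\,\E[e^{\phi(n_1)}-1]\big)^N$. Therefore
$\Pr(G_\mu>\theta_--\eta)\le e^{-L-\eta k/2}$.

For a rare pattern, $kG_\mu=\sum_jy_j^\mu\phi(n_j)$. The terms are independent and bounded, with variance $O(f)$ and mean $f(\E\phi(P+1)+o(1))$. Since $\E\phi(P+1)=\E[\phi X]$, Bernstein's inequality gives $\Pr(G_\mu<\theta_++\eta)\le e^{-ck}$.

As $H_\mu=G_\mu+o(1)$ uniformly in $\mu$, whp at most $ne^{-c'k}$ deficits are non-zero, for some $c'>0$. Lemma~\ref{repair}(a) applies with $\gamma=e^{-c'k}$.

\subsection{No storage above capacity}

Let $\lambda>\lambda_c$. By Lemma~\ref{lemJ} there is $U=X+t+e\ge0$ with $\E e=0$, $\|e\|_2\le r_0$ and $\E h(U)<\ell_0$. We may assume that $t\ge0$. Indeed, if $t<0$, raising it to $0$ does not increase the cost, whose derivative is $\E\log U\le\log(1+t)\le0$.

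Replace $e$ with $(1-\eta)\,e\,1\{P\le i_0\}$. For large $i_0$ and small $\eta>0$ we still have $\E h(U)<\ell_0$. In addition $U(i)\ge\eta(i/\lambda+t)$ for all $i$, and either $e=0$ or $\|e\|_2<r_0$.

Put $f'=\lambda/n\sim f$ and $\tau=2tf'$, and define
\[
\pi_j=(1-\tau)\bar y_j+\frac\tau2+f'e(n_j)=f'\Big(U(n_j)-\frac{\tau n_j}\lambda\Big).
\]
We check the hypotheses of Lemma~\ref{hull}. If $n_j\le i_0$, then $\pi_j\asymp f$, unless $U(n_j)=0$, in which case $n_j=0$ and $\pi_j=0$. If $n_j>i_0$, both $\pi_j$ and $1-\pi_j$ have the form $(1-\tau)i/n+tf'$ with an integer $i\ge0$. So $\pi\in[0,1]^N$, and each $v_j$ is zero or at least $cf$.

By (F3), $\pi_j\le CLf$. By the law of large numbers, $\chi(\pi)=O(k)=O(L)$ and
\[
I(\pi)\le f\sum_jh(\pi_j/f)+f\chi(\pi)=k\big(\E h(U)+o(1)\big)\le(1-c)L .
\]
Finally, $p-n\sim ne^L\asymp Ne^L/L$. Lemma~\ref{hull}, applied conditionally on the rare patterns, shows that $\pi\in\mathcal K$ whp.

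On the other hand, $\tk=rv\sqrt N$, and whp
\[
\big\|\pi-(1-\tau)\bar y-\tfrac\tau2\one\big\|=f'\Big(\sum_je(n_j)^2\Big)^{1/2}\le\big(1-\tfrac\tau2\big)\tk .
\]
This contradicts \eqref{obs}, so the patterns are not stored. We conclude that $fg\,\pmax\to\lambda_c(\ell_0,r_0)$. Equation \eqref{ratio} follows from \eqref{RSasy} and Lemma~\ref{lemJ}(c), which completes the proof of Theorem~\ref{main}.

\end{document}
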